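\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NB}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Dom}{Dom}

\title{Computing Planar Zone Diagrams in Polynomial Time\\ via Few-Hop Constraint Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zone diagram of $n$ sites in the plane assigns to each site the points that are at least as close to it as to the \emph{regions} of all other sites. Asano, Matou\v{s}ek and Tokuyama proved in 2007 that this circular definition has a unique solution, and posed its efficient computation as a challenge. We give a deterministic algorithm that computes the diagram of integer sites to within $\eps$, in a window of size $\Lambda$, in time polynomial in $n$, $\log\Lambda$ and $\log(1/\eps)$. Such an algorithm was previously known for two sites. We also show that the natural fixed-point iteration reaches accuracy $\eps$ after $O(n^2\log\Lambda+n\log(1/\eps))$ rounds. The algorithm simulates these rounds on a sparse set of constraints, at a precision dictated by the number of rounds.
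\end{abstract}

\section{Introduction}

The Voronoi diagram divides the plane among competing sites by giving each point to the nearest one. Asano, Matou\v{s}ek and Tokuyama \cite{AMT-tri,AMT-zone}, prompted by a question in VLSI design, introduced a variant in which a site competes against the whole territory of its rivals. For a point $p$ and a set $W$, put
\[
\dom(p,W)=\{x\in\R^2: |x-p|\le \dist(x,W)\}.
\]
A \emph{zone diagram} of distinct sites $p_1,\dots,p_n\in\R^2$, $n\ge2$, is a tuple $R=(R_1,\dots,R_n)$ with
\begin{equation}\label{eq:zone}
R_i=\dom\Big(p_i,\ \bigcup_{j\ne i}R_j\Big),\qquad i=1,\dots,n.
\end{equation}
The points lying in no region form the \emph{neutral zone}.

The system \eqref{eq:zone} has exactly one solution \cite{AMT-zone,KMT}. Computing it is the ``algorithmic challenge'' in the title of \cite{AMT-zone}. Already for two sites the boundary is not an algebraic curve \cite{MO}, so one asks for an approximation whose cost is polynomial in the number of correct digits. For two sites this was achieved in \cite{AMT-tri}. For $n$ sites, iterating the right-hand side of \eqref{eq:zone} is known to converge \cite{AMT-zone,Reem}, but to our knowledge no bound on the rate was available. Moreover, the iterates are bounded by increasingly complicated curves.

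\paragraph*{Our contribution}
We resolve this challenge in its original setting of point sites in the Euclidean plane. For integer sites in a window of size $\Lambda$, Theorem~\ref{thm:build} constructs the diagram to within $\eps$ using a number of bit operations polynomial in $n$, $\log\Lambda$ and $\log(1/\eps)$. No general position assumption is made. Theorem~\ref{thm:query} then locates a query point in polynomial time. Both rest on Theorem~\ref{thm:rate}, which shows that $O(n^2\log\Lambda+n\log(1/\eps))$ rounds of the iteration suffice.

Our plan loosely parallels the regression algorithm of Gottlieb, Kontorovich and Krauthgamer \cite{GKK}. They replace a dense system of distance constraints by a sparse one, and solve the latter with a small additive error in each constraint. This is safe because every original constraint is recovered in a few hops, and the hop bound determines how small the error must be. Their solution is stored implicitly and evaluated on demand. Here the dense system is
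\[
|x-p_i|\le|x-c|\qquad\text{for all }x\in R_i,\ c\in R_j,\ j\ne i.
\]
Two things differ. An error can be multiplied at every hop, so the hop bound now determines the number of bits we carry. More seriously, \cite{GKK} obtain few hops by choosing a suitable spanner, whereas our chains of constraints are imposed by the geometry. Our main task is to prove that errors cannot survive along long chains. We show that a hop which fails to reduce a suitably weighted error must land near a tip of a region, and that a chain can do this only $O(n)$ times in a row.

\paragraph*{Paper outline}
Section~\ref{sec:tech} fixes notation. The construction is in Section~\ref{sec:build} and the query procedure in Section~\ref{sec:query}. Section~\ref{sec:rate} proves the convergence bound and depends only on Section~\ref{sec:tech}. Two technical lemmas are proved in the appendix.

\paragraph*{Related work}
Reem and Reich \cite{RR} studied zone diagrams in abstract spaces. Kawamura, Matou\v{s}ek and Tokuyama \cite{KMT} proved existence and uniqueness for positively separated closed sites in $\R^d$. Their proof is the closest precursor of Section~\ref{sec:rate}. From it we take the idea of measuring a discrepancy along a ray from a site and tracing it to a blocking point that is closer to its own site. Their argument concerns the limit of the iteration, and its constants depend on the ratio of the largest to the smallest scale. The weighting and the tip argument below are what give a rate that is logarithmic in this ratio.

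The most thorough study of computation is by Reem \cite{Reem}, who proved convergence of the iteration in a wide class of spaces and pointed out the lack of error estimates in earlier work. For the related distance $k$-sectors, Imai et al.\ \cite{IKMRT} likewise leave the speed of convergence and the cost as a function of precision open.

\section{Technical background}\label{sec:tech}

Throughout, the sites are at mutual distance at least $1$, $\Lambda\ge3$, and $B_i$ is the closed disc of radius $1/4$ about $p_i$. Constants in $O(\cdot)$ are absolute. Running times count bit operations.

\paragraph*{Radial functions and contacts}
The \emph{radial function} of a closed convex set $X$ about a point $p\in X$ is $r(u)=\sup\{s:p+su\in X\}$, where $u$ is a unit vector. We repeatedly use the identity
\begin{equation}\label{eq:power}
|c-(p+su)|^2-s^2=|c-p|^2-2s\ip{u}{c-p}.
\end{equation}
Let $W$ be closed with $\dist(p,W)\ge1/2$. The set $\dom(p,W)$ is an intersection of half-planes, and by \eqref{eq:power} its radial function satisfies
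\begin{equation}\label{eq:inv}
\frac1{r(u)}=\max\Big\{0,\ \sup_{c\in W}\ip{u}{c^*}\Big\},\qquad\text{where } c^*=\frac{2(c-p)}{|c-p|^2}.
\end{equation}
For points at distance at least $1/2$ from $p$ we have $|c^*|\le4$ and
\begin{equation}\label{eq:invdist}
|c_1^*-c_2^*|=\frac{2|c_1-c_2|}{|c_1-p|\,|c_2-p|}\le 8|c_1-c_2|.
\end{equation}
If $r(u)<\infty$, the disc of radius $r(u)$ about $x=p+r(u)u$ meets $W$, but only on its boundary. The points $c$ where it does so are the \emph{contacts} of $x$. For each of them, $c-p$ is an outer normal of $\dom(p,W)$ at $x$.

\paragraph*{The iteration}
Let $Z$ be a closed set, possibly empty, at distance more than $2\Lambda$ from all sites. It will serve as a fixed obstacle that keeps the iterates bounded. For a tuple $X=(X_1,\dots,X_n)$ define
\[
\Dom(X)_i=\dom\Big(p_i,\ Z\cup\bigcup_{j\ne i}X_j\Big),
\]
and set
\[
I^0=(B_1,\dots,B_n),\qquad O^t=\Dom(I^t),\qquad I^{t+1}=\Dom(O^t).
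\]
The letter $R$ always denotes the solution of \eqref{eq:zone}, without obstacle, and $r_i$ is the radial function of $R_i$ about $p_i$.

Each of $R_j$, $I^t_j$, $O^t_j$ lies in the Voronoi cell of $p_j$, hence at distance at least $1/2$ from the other sites. It follows that $R_i$, $I^t_i$ and $O^t_i$ contain $B_i$. Since $\Dom$ reverses inclusions, $\Dom^2$ preserves them, and so componentwise
\[
I^t\subseteq I^{t+1}\qquad\text{and}\qquad I^t\subseteq O^t .
\]

\paragraph*{Tracings}
For a compact convex set $X_i\supseteq B_i$, let $\NB(X_i)$ be the set of pairs $(c,\nu)$ with $c\in\partial X_i$ and $\nu$ an outer unit normal at $c$. The map $(c,\nu)\mapsto c+\nu$ is a bi-Lipschitz bijection onto the boundary of the $1$-neighborhood of $X_i$, because projection onto a convex set is $1$-Lipschitz. Thus $\NB(X_i)$ is a simple closed curve.

A \emph{tracing} of $X_i$ with $m$ pieces is a continuous map $\Gamma:\R/m\Z\to\NB(X_i)$ that goes around this curve once counterclockwise, possibly pausing. We require that on each \emph{piece} $[l,l+1]$, $l\in\Z$, the polar angle of $c$ about $p_i$ changes by at most $\pi/4$. A disc has an obvious tracing with eight pieces.

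\section{Construction algorithm}\label{sec:build}

The input consists of an integer $\Lambda\ge3$, distinct sites in $\Z^2$ of norm at most $\Lambda/3$, and a precision $\eps<1/2$ that is a power of two. ``Polynomial'' means polynomial in $n$, $\log\Lambda$ and $\log(1/\eps)$. Call a tuple of convex sets with radial functions $\tilde r_i$ \emph{$\eps$-accurate} if
\[
\big|\min\{\tilde r_i(u),\Lambda\}-\min\{r_i(u),\Lambda\}\big|\le\eps\qquad\text{for all $i$ and $u$}.
\]
In particular, after intersecting with the disc of radius $\Lambda$ about $p_i$, the $i$th set and $R_i$ are within Hausdorff distance $\eps$.

\begin{theorem}\label{thm:build}
There is a deterministic polynomial-time algorithm that outputs tracings of an $\eps$-accurate tuple. Each tracing has polynomially many pieces, and the logarithm of its Lipschitz constant is polynomially bounded. It can be evaluated to $B$ bits at a $B$-bit rational parameter in time polynomial in $n$, $\log\Lambda$, $\log(1/\eps)$ and $B$.
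\end{theorem}

\begin{rem}
An implicit representation is needed for such a bound, since a polygon within $\eps$ of a curved arc has $\Omega(\eps^{-1/2})$ vertices. We have not optimized the degree of the polynomial.
\end{rem}

We prove the theorem in Sections~\ref{sec:setup} and~\ref{sec:round}, taking Theorem~\ref{thm:rate} for granted. That theorem gives a number $T=O(n^2\log\Lambda+n\log(1/\eps))$ for which $I^T$ is $(\eps/2)$-accurate.

\subsection{Motivation and setup}\label{sec:setup}

Put $H=100\Lambda$ and $N=n+4$. Add four auxiliary sites $p_{n+1},\dots,p_N$ at $(\pm H,0)$ and $(0,\pm H)$, and take $Z=B_{n+1}\cup\dots\cup B_N$. Every tuple is extended by $X_j=B_j$ for $j>n$. Let
\[
V_i=\{x:\ |x-p_i|+1/4\le|x-p_j|\text{ for all }j\le N,\ j\ne i\}.
\]
A tuple is \emph{admissible} if each $X_i$ is compact and convex with $B_i\subseteq X_i\subseteq V_i$. For example, $I^0$ is admissible. For admissible $X,X'$, let $\Delta(X,X')$ be the largest uniform distance between corresponding radial functions.

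\begin{lemma}\label{lem:adm}
Let $X,X'$ be admissible.
\begin{itemize}
\item[(i)] For $i\ne j$ we have $\dist(X_i,X_j)\ge1/4$ and $\dist(p_i,X_j)\ge5/8$. Each $X_i$ lies within distance $H$ of $p_i$.
\item[(ii)] $\Dom(X)$ is admissible, and for $i\le n$ its radial functions are at least $5/16$.
\item[(iii)] $\Delta(\Dom(X),\Dom(X'))\le 8H^2\Delta(X,X')$.
\end{itemize}
\end{lemma}

\begin{proof}
The $2$-Lipschitz function $|x-p_i|-|x-p_j|$ is at most $-1/4$ on $V_i$ and at least $1/4$ on $V_j$. Together with $|x-p_i|+|x-p_j|\ge1$, this gives the two distance bounds. If $i\le n$ and $p_i+su\in V_i$, pick an auxiliary site $z$ with $\ip uz\ge H/\sqrt2$. Then \eqref{eq:power} gives $s\le|z-p_i|^2/(2\ip u{z-p_i})<H$. Part (ii) follows from (i) and $X_j\supseteq B_j$. For (iii), the reciprocals of the radial functions differ by at most $8\Delta(X,X')$, by \eqref{eq:inv} and \eqref{eq:invdist}, and the radial functions are at most $H$.
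\end{proof}

We shall compute admissible tuples $X^0=I^0,X^1,\dots,X^{2T}$ with
\begin{equation}\label{eq:beta}
\Delta\big(X^{l+1},\Dom(X^l)\big)\le\beta,\qquad \beta=\tfrac\eps2\,(9H^2)^{-2T}.
\end{equation}
By Lemma~\ref{lem:adm}(iii), $\Delta(X^{2T},I^T)\le\eps/2$, so $X^{2T}$ is $\eps$-accurate. The bound on $T$ makes $\log(1/\beta)$ polynomial.

The remaining difficulty is that a direct evaluation of $\Dom(X)$ evaluates $X$ many times, and these costs multiply over the rounds. We therefore determine once per round which constraints are binding, and discard the rest. After that, a boundary point of the new region is an explicit function of \emph{one} pair $(c,\nu)$ from the previous round.

\subsection{Simulating one round}\label{sec:round}

Fix an admissible $X$ with tracings $\Gamma_j$, and fix $i\le n$. Write $p=p_i$ and $Y=\Dom(X)_i$. For $j\ne i$ let $\ell_j$ be the radial function of $\dom(p,X_j)$. The radial function of $Y$ is $\ell=\min_j\ell_j\le H$. Let $x(u)=p+\ell(u)u$, and let $D(u)$ be the disc of radius $\ell(u)$ about $x(u)$.

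We say that $X_j$ \emph{binds} at $u$ if $\ell_j(u)=\ell(u)$. It then meets $D(u)$ in a single point $c$, the point of $X_j$ nearest to $x(u)$, and we define
\[
\pi_j(u)=\Big(c,\ \frac{x(u)-c}{\ell(u)}\Big)\in\NB(X_j).
\]
A direction at which two sets bind is a \emph{tie}. Each set binds on a closed set of directions. Hence on an interval without ties, one and the same set binds throughout. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:prim}
Suppose the tracings have at most $m$ pieces and are $A$-Lipschitz, $A\ge2$. Given a direction $u$, the following can be computed to within $2^{-B}$:
\begin{itemize}
\item[(i)] the radial function of any $X_j$ at $u$;
\item[(ii)] $\min\{\ell_j(u),2H\}$ and, if $X_j$ binds at $u$, the pair $\pi_j(u)$.
\end{itemize}
In the latter case one can also find a parameter $\tau$ of $O(B+\log(AHm))$ bits with $|\Gamma_j(\tau)-\pi_j(u)|\le2^{-B}$. The work, and the number and precision of the evaluations of $\Gamma_j$, are polynomial in $B$, $m$ and $\log(AH)$.
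\end{lemma}

\begin{lemma}\label{lem:ties}
There are at most $2N$ ties. If $0<\delta\le H^{-5}$ and the two smallest of the numbers $\ell_j(u)$ differ by at most $2\delta^2$, then there is a tie within angle $\delta$ of $u$.
\end{lemma}

Fix $\delta$ of the form $2\pi/2^L$, equal to a sufficiently small constant multiple of $\beta/(NH^5)$.

\paragraph*{Finding the binding constraints}
Let $J$ be a closed interval of directions from $u_1$ counterclockwise to $u_2$, of length at most $\pi/4$. It \emph{passes} if it meets two conditions.
\begin{enumerate}
\item Compute all the numbers $\min\{\ell_j,2H\}$ at $u_1$ and $u_2$ to within $\delta^2/4$. The same index $j$ must give the smallest value at both ends, by a margin of at least $\delta^2$.
\end{enumerate}
If so, only $X_j$ binds at $u_1$ and $u_2$. Let $c_1,c_2\in X_j$ be the contacts. Let $\Omega$ be the range of directions through which the outer normal of $Y$ turns, from $c_1-p$ at $x(u_1)$ to $c_2-p$ at $x(u_2)$. Its ends are unambiguous as real angles, being within $\pi/2$ of $u_1$ and $u_2$ respectively.
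\begin{enumerate}
\item[2.] Compute the ends of $\Omega$ and the directions of all $p_k-p$, $k\ne i$, to within $1/(100H)$. No computed direction may lie in the computed range at distance at least $1/(20H)$ from both ends.
\end{enumerate}

\begin{lemma}\label{lem:test}
If $J$ passes, then $X_j$ binds at every direction of $J$. In a partition of the circle into equal intervals of length between $\delta$ and $\pi/4$, only $O(N)$ intervals fail.
\end{lemma}

\begin{proof}
Suppose $J$ passes. Then $\Omega$ is shorter than $\pi$, since otherwise an auxiliary site would violate the second condition. Suppose some $X_k$, $k\ne j$, binds at $u\in J$ with contact $c$. As $c-p$ is an outer normal at $x(u)$, its direction lies in $\Omega$. So the ray from $p$ through $c$ meets the segment $[c_1,c_2]\subseteq X_j$. It cannot do so before reaching $c$, because the open chord $(p,c)$ is interior to $D(u)$. Thus $c$ belongs to the triangle $pc_1c_2$.

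The set $X_k$ misses the sides of this triangle, since one side lies in $X_j$ and the others are chords of $D(u_1)$ and $D(u_2)$. Being connected, $X_k$ lies inside the triangle, and so does $B_k$. As $|p_k-p|\le2H$, the direction of $p_k-p$ is in $\Omega$ at distance at least $1/(8H)$ from both ends. This violates the second condition.

By Lemma~\ref{lem:ties}, an interval failing the first condition is within $\delta$ of a tie, so there are $O(N)$ of these. An interval failing the second has the direction of some site in the interior of its range $\Omega$. These interiors are disjoint, so there are at most $N$ such intervals.
\end{proof}

Start with eight equal intervals, and keep halving those that fail until their length is $\delta$. By Lemma~\ref{lem:test}, this takes $O(N\log(1/\delta))$ tests. The passing intervals cover the circle except for a set of length $O(N\delta)$.

\paragraph*{The reduced region}
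Let $J=[\alpha,\alpha']$ be a passing interval on which $X_j$ binds. Define
\[
\Phi(c,\nu)=\Big(c+\frac{|c-p|^2}{2\ip{\nu}{p-c}}\,\nu,\ \ \frac{c-p}{|c-p|}\Big).
\]
For $u\in J$, the pair $\Phi(\pi_j(u))$ consists of $x(u)$ and an outer normal of $Y$ there. Hence the continuous maps $\pi_j$ and $\Phi\circ\pi_j$ are injective on $J$. So $\pi_j(J)$ is an arc of $\NB(X_j)$, and $\Phi$ maps it homeomorphically onto an arc of $\NB(Y)$. On $\pi_j(J)$ we have
\begin{equation}\label{eq:denom}
\tfrac12\le|c-p|\le2H,\qquad \ip\nu{p-c}=\frac{|c-p|^2}{2\ell(u)}\ge\frac1{8H}.
\end{equation}
Thus $\Phi$ is $H^{O(1)}$-Lipschitz on an $H^{-O(1)}$-neighborhood of this arc.

Apply Lemma~\ref{lem:prim} at the angles $\alpha+\delta/8$, $(\alpha+\alpha')/2$ and $\alpha'-\delta/8$, with error $\delta/H^{C}$ for a large constant $C$. The curve $\NB(X_j)$ is $H^{O(1)}$-bi-Lipschitz to a circle, via the polar angle of $c+\nu$, and $\pi_j^{-1}$ is $H^{O(1)}$-Lipschitz. So each of the three parameters found is mapped by $\Gamma_j$ \emph{exactly} to $\pi_j(u)$, for some $u$ within $\delta/100$ of the requested angle. Take the parameter interval that runs from the first parameter to the third through the second. On it, $\Phi\circ\Gamma_j$ traverses an arc of $\NB(Y)$ counterclockwise. We rescale this interval affinely to unit length and call the result an \emph{arc piece}. It is stored as the index $j$ and the oriented parameter interval.

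Let $\tilde Y\subseteq Y$ be the convex hull of the boundary arcs traced by the arc pieces. Consecutive arcs are separated by angular gaps of size between $\delta/8$ and $O(N\delta)$, and across each gap $\partial\tilde Y$ is a chord. Suppose one arc piece ends at $(x,\nu)$ and the next begins at $(x',\nu')$. We insert three \emph{gap pieces}: turn the normal at $x$ from $\nu$ to the normal of the chord, move along the chord, and turn the normal at $x'$ to $\nu'$. Each uses linear interpolation, followed by normalization in the case of normals. The result is a tracing of $\tilde Y$ with $m=O(N\log(1/\delta))$ pieces.

\paragraph*{Correctness and runtime analysis}
The gauge of $Y$ about $p$, which is $1/\ell$ on unit vectors, is $4$-Lipschitz by \eqref{eq:inv}. On the cone over a gap, the gauge of $\tilde Y$ is linear and agrees with that of $Y$ on the two bounding rays. So the two gauges differ by $O(N\delta)$ on unit vectors, and the radial functions differ by $O(H^2N\delta)\le\beta$. Since $\beta\le1/16$, Lemma~\ref{lem:adm}(ii) gives $B_i\subseteq\tilde Y\subseteq V_i$. Doing this for every $i\le n$ turns $X^l$ into an admissible $X^{l+1}$ satisfying \eqref{eq:beta}.

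The stored data define each $X^l$ exactly, and rounding enters only when a tracing is evaluated. Every outer unit normal $\nu$ of $\tilde Y$ at $x$ has $\ip\nu{x-p}\ge1/4$, so interpolated normals have length at least $1/(4H)$. Gap pieces are therefore $H^{O(1)}$-Lipschitz. An arc piece multiplies the previous Lipschitz constant by at most $mH^{O(1)}$. Hence all tracings are $A$-Lipschitz with $A=(mH)^{O(T)}$, and all stored parameters have polynomial length.

To evaluate a tracing, follow arc pieces down through the rounds, transforming the parameter in exact rational arithmetic, until a disc or a gap piece is reached. Then apply the maps $\Phi$ on the way back. A gap piece needs the endpoints of its two neighboring arc pieces. There are only $O(nmT)$ such endpoints in the entire structure, and we compute them all first, round by round, by the same procedure. Thus an evaluation uses polynomially many operations, nested to depth $O(T)$. By \eqref{eq:denom}, and since chords have length $\Omega(\delta)$, each operation is $(H/\delta)^{O(1)}$-Lipschitz within distance $(\delta/H)^{O(1)}$ of its exact argument. A working precision of $B+O(T\log(H/\delta))$ bits therefore gives $B$ correct bits.

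Finally, the construction calls Lemma~\ref{lem:prim} polynomially many times, always with $B=O(\log(H/\delta))$, which is polynomial. This proves Theorem~\ref{thm:build}.

\section{Approximate point location}\label{sec:query}

Once the structure is built, a new point is classified by evaluating one radial function.

\begin{theorem}\label{thm:query}
After polynomial preprocessing, given a rational point $x$ of norm at most $\Lambda/3$, one can report the region containing $x$, or report that $x$ is neutral. The answer is correct unless $x$ is within $2\eps$ of the boundary of a region. The query time is polynomial in $n$, $\log\Lambda$, $\log(1/\eps)$ and the bit length of $x$.
\end{theorem}

\begin{proof}
Find a site $p_i$ nearest to $x$. Since $R_k\supseteq B_k$ for all $k$, a point of $R_j$ has $p_j$ as its only nearest site. So $x$ is in $R_i$ or is neutral. If $x=p_i$, report $R_i$. Otherwise write $x=p_i+su$, where $s\le2\Lambda/3$. Use Lemma~\ref{lem:prim}(i) to compute $\tilde r_i(u)-s$ to within $\eps$, where $\tilde r_i$ is the radial function of $X^{2T}_i$. Report $R_i$ if the result is nonnegative, and report neutral otherwise. A wrong answer implies $|s-\min\{r_i(u),\Lambda\}|\le2\eps<\Lambda/3$. Then $r_i(u)<\Lambda$, and $x$ is within $2\eps$ of the boundary point $p_i+r_i(u)u$.
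\end{proof}

\section{Convergence bounds}\label{sec:rate}

It remains to bound the number of rounds. In this section the sites need not be integral, and $Z$ is any obstacle as in Section~\ref{sec:tech}.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that for $0<\eps<1/2$ and all
\[
t\ \ge\ C\big(n^2\log\Lambda+n\log(1/\eps)\big),
\]
both $I^t$ and $O^t$ are $\eps$-accurate.
\end{theorem}

The iteration of \cite{AMT-zone} has $Z=\emptyset$ and starts from the sites themselves. Its $(t+1)$st inner tuple lies between $I^t$ and $R$, and its $(t+1)$st outer tuple between $R$ and $O^t$. So it obeys the same bound.

The proof has two steps. We first trace an error in $I^{t+1}$ back to an error in $I^t$ of almost the same weighted size (Section~\ref{sec:hop}). We then show that this cannot be repeated more than $O(n)$ times (Section~\ref{sec:chain}).

For $a=p_i+su\in R_i$ with $s>0$, call $\rho(a)=s$ its \emph{radius} and $u$ its \emph{direction}. Its \emph{deficit} $d_t(a)$ is the least $d\ge0$ with $a-du\in I^t_i$. Deficits do not increase with $t$. Let $K$ be a large integer, to be chosen of order $n$. For $0<\lambda\le\Lambda$ and $0<\gamma\le1/K$ put
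\[
g(s)=\gamma\lambda\,(s/\lambda)^K,\qquad \theta_t(a)=\frac{d_t(a)}{g(\rho(a))}.
\]
Note that $g(s)\le s/K$ for $s\le\lambda$. Let $P_t(\lambda,\gamma)$ be the statement that $\theta_t(a)\le1$ for all $a\in\bigcup_iR_i$ with $0<\rho(a)\le\lambda$. Once true, it remains true at all later times.

\subsection{Tracing a deficit backwards}\label{sec:hop}

Let $\eta_0$ be a sufficiently small absolute constant and let $1/K\le\eta\le\eta_0$. Assume $P_t(\lambda,\gamma)$, and consider a point
\begin{equation}\label{eq:hyp}
a=p_i+su\in R_i\qquad\text{with}\quad s\le\lambda,\quad \theta_{t+1}(a)\ge1-\eta .
\end{equation}
Write $g=g(s)$ and $e_0=d_{t+1}(a)$, so that $(1-\eta)g\le e_0\le g\le\eta s$. We make two hops.

\emph{First hop.} The point $z=a-e_0u$ is on the boundary of $I^{t+1}_i$. Let $b$ be one of its contacts. Since $|b-p_i|\le2\Lambda$, we have $b\notin Z$, and so $b\in O^t_j$ for some $j\ne i$. By \eqref{eq:power},
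\begin{equation}\label{eq:h0}
h_0:=\ip u{b-p_i}=\frac{|b-p_i|^2}{2(s-e_0)}>0,\qquad s^2-|b-a|^2=2e_0h_0 .
\end{equation}
Thus $|b-a|<s$, which forces $b\notin R_j$. Write $b=p_j+\sigma v$ with $|v|=1$, and put
\[
s_1=r_j(v),\qquad e_1=\sigma-s_1>0,\qquad y=p_j+s_1v\in\partial R_j .
\]

\emph{Second hop.} Let $c\in R_k$, $k\ne j$, be a contact of $y$ in the diagram $R$. We have $c\ne p_k$ because $B_k\subseteq R_k$. Write $c=p_k+s_2w$ with $|w|=1$, and put $e_2=d_t(c)$. Since $c\in R_k$, we have $s_2\le|c-y|=s_1$. By \eqref{eq:power},
\begin{equation}\label{eq:h1}
h_1:=\ip v{c-p_j}=\frac{|c-p_j|^2}{2s_1}>0,\qquad \sigma^2-|c-b|^2=2e_1h_1 .
\end{equation}
We call $c$ the \emph{cause} of $a$.

\begin{lemma}\label{lem:hop}
In this situation:
\begin{itemize}
\item[(i)] $(1-O(\eta))s\le s_2\le s_1\le s-g$;
\item[(ii)] $\theta_t(c)\ge\theta_{t+1}(a)-4/K$;
\item[(iii)] $e_1=(1\pm O(\eta))g$, \ $h_1=(1\pm O(\eta))s$, \ and \ $|b-c-sw|=O(\sqrt\eta)\,s$;
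\item[(iv)] $I^{t+1}_i$ has an outer unit normal $\nu$ at $z$ with $\ip\nu u^2=\frac12\pm O(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By $P_t(\lambda,\gamma)$, the segment $[p_i,a-gu]$ lies in $I^t_i$. As $b\in O^t_j$, its distance from this segment is at least $\sigma$. In particular
\begin{equation}\label{eq:sigma}
\sigma\le|b-z|+(g-e_0)=s-2e_0+g\le s-(1-2\eta)g .
\end{equation}
So $x_1=s_1/s$ and $x_2=s_2/s_1$ lie in $(0,1]$, and $P_t(\lambda,\gamma)$ applies to $c$. Let $f(x)=1-\sqrt{1-x^2}$, which is increasing and at least $x^2/2$. We claim that
\begin{equation}\label{eq:hlow}
h_0\ge s f(x_1),\qquad h_1\ge s_1f(x_2).
\end{equation}
If $h_0\le s-g$, the orthogonal projection of $b$ onto the line $p_ia$ falls in the segment above. Hence $\sigma^2\le|b-p_i|^2-h_0^2\le2sh_0-h_0^2$, that is, $s-h_0\le\sqrt{s^2-\sigma^2}$. If $h_0>s-g$, the same conclusion holds because \eqref{eq:sigma} gives $s^2-\sigma^2\ge sg/2\ge g^2$. As $\sigma\ge s_1$, this proves the first claim. The second is trivial if $h_1\ge s_1$. Otherwise $c$ projects into $[p_j,y]\subseteq R_j$, so $s_2^2\le2s_1h_1-h_1^2$, and the claim follows in the same way.

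Next we compare the three gaps. Since $|y-a|\ge s$, we have $|b-a|\ge s-e_1>0$, and \eqref{eq:h0} gives $e_0h_0\le se_1$. Since $c-e_2w\in I^t_k$ and $b\in O^t_j$, we have $|c-b|\ge\sigma-e_2>0$, and \eqref{eq:h1} gives $e_1h_1\le\sigma e_2=(s_1+e_1)e_2$. Also $e_2\le g(s_2)\le s_1x_2^2/K\le 2h_1/K$. Therefore
\begin{equation}\label{eq:gaps}
e_0\le\frac{s}{h_0}\,e_1,\qquad \Big(1-\frac2K\Big)e_1\le\frac{s_1}{h_1}\,e_2 .
\end{equation}
Set $F(x)=x^K/f(x)$. Since $g(s_2)=(x_1x_2)^Kg$, inequalities \eqref{eq:hlow} and \eqref{eq:gaps} yield
\begin{equation}\label{eq:theta}
(1-2/K)\,\theta_{t+1}(a)\le F(x_1)F(x_2)\,\theta_t(c).
\end{equation}
Writing $\zeta=\sqrt{1-x^2}$, we have
\[
F(x)=x^{K-2}(1+\zeta)\le\exp\Big(\zeta-\frac{K-2}2\zeta^2\Big)\le\exp\frac1{2(K-2)} .
\]
This and \eqref{eq:theta} prove (ii).

Since $\theta_t(c)\le1$ and $1/K\le\eta$, \eqref{eq:theta} also forces $F(x)\ge1-O(\eta)$ for both $x=x_1$ and $x=x_2$. Using $\zeta\le\frac1{K-2}+\frac{K-2}4\zeta^2$, we get $K\zeta^2=O(\eta)$, and hence $\zeta=O(\eta)$. So $x_1$, $x_2$, $f(x_1)$ and $f(x_2)$ are all $1-O(\eta)$. By \eqref{eq:hlow}, the factors $s/h_0$ and $s_1/h_1$ in \eqref{eq:gaps} are at most $1+O(\eta)$. But $e_0\ge(1-\eta)g$ and $e_2\le g$, so all these inequalities are nearly tight:
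\[
e_1,e_2=(1\pm O(\eta))\,g,\qquad h_0,h_1=(1\pm O(\eta))\,s .
\]
Now \eqref{eq:sigma} gives $s_1=\sigma-e_1\le s-(2-O(\eta))g\le s-g$, which completes (i).

Expanding $|c-e_2w-b|^2\ge\sigma^2$ and using \eqref{eq:h1}, we obtain $2e_1h_1\le2e_2\ip w{b-c}+e_2^2$. Thus $\ip w{b-c}\ge(1-O(\eta))s$. As $|b-c|\le\sigma\le s$, it follows that $|b-c-sw|^2=O(\eta)s^2$, which completes (iii). For (iv), take $\nu=(b-p_i)/|b-p_i|$. By \eqref{eq:h0}, $\ip\nu u^2=h_0/(2(s-e_0))$.
\end{proof}

\subsection{Bounding the number of hops}\label{sec:chain}

The next lemma says that the cause of $a$ is near a tip of its region: in nearby directions, the region does not reach the radius of $a$.

\begin{lemma}\label{lem:tip}
There is an absolute constant $\eta_1\in(0,\eta_0]$ with the following property. Let $K\ge1/\eta_1$, assume $P_{t-1}(\lambda,\gamma)$, let $a$ satisfy \eqref{eq:hyp} with $\eta=\eta_1$, and let $c\in R_k$ be its cause. Then no point of $R_k$ of radius at least $\rho(a)$ has its direction within angle $\eta_1$ of the direction of $c$.
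\end{lemma}

\begin{proof}
Keep the notation of Section~\ref{sec:hop}, and suppose $\hat c$ is such a point. Moving it toward $p_k$, we may assume $\rho(\hat c)=s$. Write $\hat c=c+L\xi$ with $|\xi|=1$. By Lemma~\ref{lem:hop}(i), $g\le L\le O(\eta)s$.

We first show that $\xi$ is nearly orthogonal to $w$. From $|\hat c-p_k|\ge|c-p_k|$ we get $\ip\xi w\ge-L/(2s_2)\ge-O(\eta)$. From $|\hat c-y|\ge s_1=|c-y|$ we get $\ip\xi{y-c}\le L/2$. Since $y=b-e_1v$, Lemma~\ref{lem:hop}(iii) gives $|y-c-sw|=O(\sqrt\eta)s$. Together,
\begin{equation}\label{eq:orth}
|\ip\xi w|=O(\sqrt\eta).
\end{equation}

For $\tau\in\{0,\frac12,1\}$ let $c_\tau=c+\tau g\xi$. By convexity, $c_\tau\in R_k$ and $\rho(c_\tau)\le s$, so $d_t(c_\tau)\le g(\rho(c_\tau))\le g$. The direction $w_\tau$ of $c_\tau$ satisfies $|w_\tau-w|=O(g/s)=O(\eta)$. The point $z_\tau=c_\tau-d_t(c_\tau)w_\tau$ lies in $I^t_k$, and hence $|z_\tau-b|\ge\sigma$. Expanding this around $c$, and using \eqref{eq:h1}, \eqref{eq:orth} and Lemma~\ref{lem:hop}(iii),
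\[
2e_1h_1\le-2\ip{z_\tau-c}{b-c}+|z_\tau-c|^2\le 2s\,d_t(c_\tau)+O(\sqrt\eta)\,gs .
\]
So $d_t(c_\tau)\ge(1-O(\sqrt\eta))g$ for all three values of $\tau$. Consequently
\begin{equation}\label{eq:flat}
\big|z_\tau-z_{1/2}-(\tau-\tfrac12)g\xi\big|=O(\sqrt\eta)\,g ,
\end{equation}
and $\theta_t(c_{1/2})\ge1-O(\sqrt\eta)$.

If $\eta_1$ is small enough, Lemma~\ref{lem:hop}(iv) now applies to $c_{1/2}$, with $t-1$ in place of $t$ and $O(\sqrt\eta)$ in place of $\eta$. It gives an outer unit normal $\nu$ of $I^t_k$ at $z_{1/2}$ with $\ip\nu w^2=\frac12\pm O(\sqrt\eta)$. Since $z_0,z_1\in I^t_k$, \eqref{eq:flat} gives $|\ip\nu\xi|=O(\sqrt\eta)$. But by \eqref{eq:orth}, the vectors $w,\xi$ form a nearly orthonormal basis of the plane, so $\ip\nu w^2+\ip\nu\xi^2=1\pm O(\sqrt\eta)$. For small $\eta_1$ this is a contradiction.
\end{proof}

As in the construction of Yao graphs \cite{Yao}, divide the directions around each site into $\lceil2\pi/\eta_1\rceil$ sectors of angle at most $\eta_1$. Set
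\[
M=n\lceil2\pi/\eta_1\rceil+1,\qquad K=\lceil8M/\eta_1\rceil,\qquad\kappa=\eta_1/2 .
\]
Both $M$ and $K$ are $O(n)$.

\begin{lemma}\label{lem:contract}
$P_t(\lambda,\gamma)$ implies $P_{t+M}(\lambda,(1-\kappa)\gamma)$.
\end{lemma}

\begin{proof}
Otherwise some point $a_0$ of radius at most $\lambda$ has $\theta_{t+M}(a_0)>1-\eta_1/2$. Define $a_1,\dots,a_{M-1}$ by letting each point be the cause of the preceding one, going back one time step at each stage. This is possible because, by induction and Lemma~\ref{lem:hop}(i)--(ii), the radii decrease and
\[
\theta_{t+M-l}(a_l)\ge1-\eta_1/2-4l/K\ge1-\eta_1 .
\]
Two of these $M$ points, say $a_{l'}$ and $a_l$ with $l'<l$, lie in the same region and the same sector. We have $\rho(a_{l'})\ge\rho(a_{l-1})$, and $P_{t+M-l-1}(\lambda,\gamma)$ holds since $l\le M-1$. This contradicts Lemma~\ref{lem:tip} for the point $a_{l-1}$ and its cause $a_l$.
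\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first use Lemma~\ref{lem:contract} to increase $\lambda$. Assume $P_t(\lambda,(1-\kappa)/K)$, and let $\lambda'=\min\{\Lambda,(1+\frac\kappa{2K})\lambda\}$. We claim that $P_t(\lambda',1/K)$ holds. The bound it requires at radius $s$ is
\[
\frac{s^K}{K\lambda'^{\,K-1}}\ \ge\ \Big(1-\frac\kappa2\Big)\frac{s^K}{K\lambda^{K-1}} .
\]
For $s\le\lambda$ the deficit meets this bound by assumption. For $\lambda<s\le\lambda'$, compare with the point of radius $\lambda$ on the same ray. The deficit is at most $(1-\kappa)\lambda/K+(s-\lambda)\le(1-\kappa/2)\lambda/K$, which proves the claim.

The statement $P_0(1/4,1/K)$ holds because $I^0_i=B_i$. Alternating Lemma~\ref{lem:contract} with the claim, we reach $P_t(\Lambda,1/K)$ after $O(MK\log\Lambda)$ rounds. After another $O(M\log(\Lambda/\eps))$ rounds, Lemma~\ref{lem:contract} gives $P_t(\Lambda,\gamma)$ with $\gamma\le\eps/(8\Lambda^3)$. The total is $O(n^2\log\Lambda+n\log(1/\eps))$.

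From then on, every point of $\bigcup_iR_i$ of radius at most $\Lambda$ has deficit at most $\gamma\Lambda$. Let $\tilde r$ be the radial function of $I^t_i$ or of $O^t_i$, truncated at $\Lambda$, and recall that $I^t_i\subseteq O^t_i$. The deficit bound gives $\tilde r(u)\ge\min\{r_i(u),\Lambda\}-\eps$. For the opposite inequality we may assume $r_i(u)<\Lambda$. A contact $c\in R_k$ of $p_i+r_i(u)u$ has radius at most $r_i(u)$, so it is within $\gamma\Lambda$ of $I^t_k$. By \eqref{eq:inv} and \eqref{eq:invdist} applied to $O^t_i$, we get $1/\tilde r(u)\ge1/r_i(u)-8\gamma\Lambda$. Hence $\tilde r(u)-r_i(u)\le8\gamma\Lambda^3\le\eps$.
\end{proof}

\begin{rem}
Planarity is used at the end of Lemma~\ref{lem:tip} and in the tracings, and we make no claim in higher dimensions. Nor do we decide exactly whether a point lies on the boundary of a region.
\end{rem}

\begin{thebibliography}{10}

\bibitem{AMT-tri}
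T.~Asano, J.~Matou\v{s}ek, and T.~Tokuyama.
The distance trisector curve.
\emph{Advances in Mathematics}, 212(1):338--360, 2007.

\bibitem{AMT-zone}
T.~Asano, J.~Matou\v{s}ek, and T.~Tokuyama.
Zone diagrams: Existence, uniqueness, and algorithmic challenge.
\emph{SIAM Journal on Computing}, 37(4):1182--1198, 2007.

\bibitem{GKK}
L.-A.~Gottlieb, A.~Kontorovich, and R.~Krauthgamer.
Efficient regression in metric spaces via approximate Lipschitz extension.
\emph{IEEE Transactions on Information Theory}, 63(8), 2017. First version on arXiv, 2011.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{IKMRT}
K.~Imai, A.~Kawamura, J.~Matou\v{s}ek, D.~Reem, and T.~Tokuyama.
Distance $k$-sectors exist.
\emph{Computational Geometry}, 43:713--720, 2010.

\bibitem{KMT}
A.~Kawamura, J.~Matou\v{s}ek, and T.~Tokuyama.
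Zone diagrams in Euclidean spaces and in other normed spaces.
\emph{Mathematische Annalen}, 354:1201--1221, 2012.

\bibitem{MO}
J.~Monterde and F.~Ongay.
The distance trisector curve is transcendental.
\emph{Geometriae Dedicata}, 2014.

\bibitem{Reem}
D.~Reem.
On the computation of zone and double zone diagrams.
\emph{Discrete \& Computational Geometry}, 59, 2018. arXiv:1208.3124.

\bibitem{RR}
D.~Reem and S.~Reich.
Zone and double zone diagrams in abstract spaces.
\emph{Colloquium Mathematicum}, 115(1):129--145, 2009.

\bibitem{Yao}
A.~C.~Yao.
On constructing minimum spanning trees in $k$-dimensional spaces and related problems.
\emph{SIAM Journal on Computing}, 11(4):721--736, 1982.

\end{thebibliography}

\appendix

\section{Numerical primitives}

We use the following result \cite[Theorem 4.3.13]{GLS}. Suppose a convex body is given by a weak membership oracle, together with a ball inside it and a ball containing it. Then a convex function given by an evaluation oracle can be approximately minimized over the body, in oracle time polynomial in the input length and the number of bits of accuracy.

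\begin{proof}[Proof of Lemma~\ref{lem:prim}]
Along a piece of $\Gamma_j$, the polar angles of $c$ and of $c+\nu$ about $p_j$ are monotone and $O(A)$-Lipschitz. The first varies by at most $\pi/4$, and the second stays within $\pi/2$ of the first. So both can be evaluated as real-valued functions, with no ambiguity modulo $2\pi$. Bisection on each piece finds a parameter at which the chosen angle is within a prescribed tolerance of a target.

The set $X_j$ and its $1$-neighborhood lie between the discs of radii $1/4$ and $H+1$ about $p_j$. Their boundaries are therefore $H^{O(1)}$-bi-Lipschitz images of the circle of polar angles. Searching on the angle of $c$ proves (i). Searching on the angle of $c+\nu$ finds the parameter $\tau$, once $\pi_j(u)$ is known to sufficient precision.

Part (i) is a weak membership oracle for $X_j$. Minimizing the strongly convex function $c\mapsto|x-c|^2$, we can approximate $\dist(x,X_j)$ and the point of $X_j$ nearest to $x$. Now consider
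\[
\psi(s)=\dist(p+su,X_j)^2-s^2=\min_{c\in X_j}\big(|c-p|^2-2s\ip u{c-p}\big).
\]
This function is concave, $\psi(0)\ge1/4$, and for $s\ge0$ it is nonnegative exactly when $s\le\ell_j(u)$. Let $0<s\le2H$ and $0<\mu\le1/8$. By concavity, $|\psi(s)|\le\mu$ implies $|s-\ell_j(u)|\le16H\mu$. So bisection with approximate values of $\psi$ computes $\min\{\ell_j(u),2H\}$. If $X_j$ binds, the contact is the projection of $x(u)$ onto $X_j$. Projection is $1$-Lipschitz and $\ell(u)\ge1/4$, so we also obtain $\pi_j(u)$.
\end{proof}

\section{Ties}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
The first claim is the usual count of Voronoi vertices for the $N$ disjoint convex sets $\{p\}$ and $X_j$, $j\ne i$. Take any $q$ ties, and join each center $x(u)$ by segments to $p$ and to contacts in two different sets. Every point of such a segment, other than the center, has the far end as its unique nearest point in the union of the sets. In particular it is not a center. It follows that two segments can meet only at a common endpoint. Contracting each set to a vertex gives a simple planar bipartite graph with $N+q$ vertices and $3q$ edges. Hence $3q\le2(N+q)$.

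For the second claim, suppose $\ell(u)=\ell_j(u)\le\ell_k(u)\le\ell_j(u)+2\delta^2$ with $k\ne j$. Let $c_j\in X_j$ and $c_k\in X_k$ attain the suprema in \eqref{eq:inv} for $\ell_j(u)$ and $\ell_k(u)$. They are at least $1/4$ apart and within $3H$ of $p$. By \eqref{eq:invdist},
\[
|c_j^*-c_k^*|\ge\frac1{18H^2},\qquad\text{while}\qquad 0\le\ip u{c_j^*-c_k^*}=\frac1{\ell_j(u)}-\frac1{\ell_k(u)}\le32\delta^2 .
\]
So one of the two directions $u'$ at angle $\delta$ from $u$ satisfies
\[
\frac1{\ell_k(u')}\ge\ip{u'}{c_k^*}\ge\ip{u'}{c_j^*}+\frac{\sin\delta}{20H^2}-32\delta^2 .
\]
On the other hand, $X_j$ lies in the half-plane beyond the tangent to $D(u)$ at $c_j$. As in \eqref{eq:denom}, this half-plane is at distance at least $1/(8H)$ from $p$. Its image under $c\mapsto c^*$, together with the origin, is a disc of radius at most $8H$. The half-plane misses the interior of $D(u)$, so $\ip u\cdot$ is maximized over this disc at $c_j^*$. Therefore
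\[
\frac1{\ell_j(u')}\le\ip{u'}{c_j^*}+8H(1-\cos\delta)\le\ip{u'}{c_j^*}+4H\delta^2 .
\]
Since $\delta\le H^{-5}$ and $H\ge300$, the last two displays give $\ell_k(u')<\ell_j(u')$. Thus $X_j$ binds at $u$ but not at $u'$, and the closed interval between them contains a tie.
\end{proof}

\end{document}
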